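\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{Tangent Planes and Unseen Signs: A Short Proof that\\
Mirror Descent is Optimal under Infinite Noise Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
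Vural, Yu, Balasubramanian, Volgushev and Erdogdu showed that stochastic mirror
descent with a uniformly convex potential is minimax optimal, up to a logarithmic
factor in the dimension, when stochastic gradients have only a bounded
$(1+\kappa)$-th moment in an $\ell_q$ norm. We give a short, self-contained proof
of their convergence theorem, their explicit rates and their lower bounds. The
convergence theorem follows by comparing successive tangent planes of the
potential. The explicit rates follow from one scalar inequality. The lower bounds
follow from one oracle and a union bound, with no information inequality. The same
arguments remove the logarithmic factor and determine the minimax error on the cube
within a factor of six, for every $\kappa$, $q$, dimension and number of queries.
\end{abstract}

\section{Introduction}

Let $f$ be a convex function on a compact convex set $\cS\subset\R^d$. We want to solve
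\[
\underset{x\in\cS}{\text{minimize}}\ f(x)
\]
using $T$ unbiased stochastic subgradients whose $q$-norms have a bounded moment of
order $1+\kappa$, where $\kappa\in(0,1]$. Two questions arise: how small an error
can stochastic mirror descent (SMD) guarantee, and can any other method do better?

Vural et al.~\cite{VYB} answered both. Their Theorem~1 gives the rate
$T^{-\kappa/(1+\kappa)}$ for SMD with a uniformly convex potential. Their
Corollary~1 makes the dependence on $d$ explicit on the cube, and their Theorem~2
gives lower bounds that match it up to a factor of at most order $\sqrt{\log d}$.
(We use the numbering of the arXiv version.) We reprove all three statements, using
only the inequalities of Young, H\"older, Minkowski, Jensen and Bernoulli, the
binomial series, and basic facts about convex functions.

\begin{itemize}
\item Theorem~\ref{th:main} is the convergence theorem, with the same algorithm,
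step size and constant, for an arbitrary norm. One observation about tangent planes
handles the initialization, the gradient step and the projection. Neither the
three-point identity nor the Pythagorean inequality for Bregman divergences is used.

\item Proposition~\ref{prop:uc} supplies the uniformly convex potentials, and
Corollary~\ref{cor:main} gives the resulting rates. In \cite{VYB} this step goes
through uniform smoothness and Fenchel duality, and rests on ten other propositions.
Here we sum a scalar inequality over the coordinates, and obtain a better constant.

\item Theorem~\ref{th:lb} gives the lower bounds. The proof in \cite{VYB} uses two
constructions, five lemmas, a packing of the hypercube, and the methods of Fano and
Le~Cam. Here one construction suffices. Each coordinate of the minimizer is a random
sign, which with probability at least $1/2$ affects none of the oracle's replies and
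so has to be guessed.
\end{itemize}

The first lower bound of \cite{VYB} is printed without the condition $T\ge d$ that
its proof uses. That condition cannot be dropped (Remark~\ref{rem:small}). We prove
the bound under it, and also find the correct rate for $T<d$.

\subsection{Related work}

Mirror descent and the rate $T^{-\kappa/(1+\kappa)}$ go back to Nemirovski and
Yudin~\cite[Ch.~5]{NY}. Regret bounds for uniformly convex potentials appear in
\cite{SST}, and Liu and Zhou~\cite{LZ} extend the guarantee of \cite{VYB} to the last
iterate. The shortest earlier route to Theorem~\ref{th:main} that we know is the
standard proximal one, which combines an optimality condition, the three-point
identity of \cite{CT} and Young's inequality; see \cite{BT,NJLS}. We reach the same
one-step inequality without the identity, by tracking affine minorants in the spirit
of \cite{Nes}. That route was already short, so the saving in this part is modest.
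The larger savings are in the other two parts.

Recent work shows that projected stochastic gradient descent attains the optimal
rate in $T$ on bounded domains \cite{FHL,Liu1}. Liu~\cite{Liu3} treats strongly
convex potentials on unbounded domains, under a weaker error criterion. These
results concern other potentials and do not contain Theorem~\ref{th:main}. For
finite variance, the optimality of coordinatewise Euclidean methods on sets such as
the cube is known \cite{CLD}. The separable potential in Corollary~\ref{cor:main}
is a heavy-tailed counterpart.

Deriving uniform convexity from a two-point inequality is a classical technique
\cite{Cla,LT,BCL}. Our scalar estimate adapts the usual binomial-series proof of
Bonami's two-point inequality \cite{Bon}. We apply it directly at the exponent
$(1+\kappa)/\kappa$, which makes duality unnecessary.

Dimension-dependent lower bounds in stochastic convex optimization are usually
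proved by the methods of Fano or Assouad \cite{ABRW,DJM,CLD}. Liu~\cite{Liu2} gives
heavy-tailed lower bounds in a Euclidean model with directional moment conditions.
Our instance is a symmetrized form of the first instance in \cite{VYB}, which builds
on the absolute-value objectives and coordinate sampling of \cite{ABRW}. Its
analysis joins two known ideas. One is to hide a sign in a rare large observation,
as in heavy-tailed mean estimation \cite{DLLO}; see also \cite[Sec.~5.3.1]{NY}. The
other is to charge a learner for the labels it has not seen \cite{EHKV}. Our
contribution is to show that together they give all the bounds of \cite{VYB} at once.

\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} fixes the oracle model and the potentials.
Sections~\ref{sec:main} and~\ref{sec:lb} state the upper and lower bounds, and
Section~\ref{sec:disc} comments on their scope. Complete proofs are in the Appendix.

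\section{Stochastic Mirror Descent: Preliminaries}\label{sec:prelim}

Fix $\kappa\in(0,1]$ and $q\in[1,\infty]$. We write $p^\star$ for the conjugate
exponent of $p$, put $\B_\infty(R)=[-R,R]^d$, and abbreviate
\[
s=1+\kappa,\qquad r=\frac{1+\kappa}{\kappa}\ge2,\qquad\text{so that}\qquad
\frac1r+\frac1s=1,\qquad \frac rs=r-1=\frac1\kappa .
\]
We assume that $\cS$ has more than one point and that $f$ attains its minimum on
$\cS$. The query points $x_t\in\cS$ are adapted to a filtration $(\cF_t)_{t\ge0}$.

\begin{assumption}[Stochastic first-order oracle]\label{as:sfo}
The reply to the query $x_t$ is an $\cF_{t+1}$-measurable pair
$(f_{t+1},g_{t+1})\in\R\times\R^d$ such that, for a constant $\sigma>0$,
\[
\E[f_{t+1}\mid\cF_t]=f(x_t),\qquad
\E[g_{t+1}\mid\cF_t]\in\partial f(x_t),\qquad
\E[\norm{g_{t+1}}_q^{s}\mid\cF_t]\le\sigma^{s}.
\]
\end{assumption}

\begin{definition}[Uniform convexity]
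For $\mu>0$, a differentiable function $\Psi:\R^d\to\R$ is $(\mu,r)$-uniformly
convex with respect to a norm $\norm{\cdot}$ if, for all $u,x\in\R^d$,
\[
D_\Psi(u,x):=\Psi(u)-\Psi(x)-\inner{\nabla\Psi(x)}{u-x}\ \ge\ \frac{\mu}{r}\norm{u-x}^r .
\]
\end{definition}

For such a potential, $\Psi-\inner{\theta}{\cdot}$ is strictly convex and coercive
for every $\theta$, so $\nabla\Psi$ is a bijection of $\R^d$. SMD with step size
$\eta$ defines $y_{t+1}$ by $\nabla\Psi(y_{t+1})=\nabla\Psi(x_t)-\eta g_{t+1}$ and
takes for $x_{t+1}$ the minimizer of $D_\Psi(\cdot,y_{t+1})$ over $\cS$. Dropping
the constant terms of $D_\Psi(\cdot,y_{t+1})$, this reads
\begin{equation}\label{eq:smd}\tag{SMD}
x_{t+1}=\argmin_{u\in\cS}\big\{\Psi(u)-\inner{\nabla\Psi(x_t)-\eta g_{t+1}}{u}\big\}.
\end{equation}

\noindent\textbf{The mirror map.}
The potentials of \cite{VYB} are multiples of $\norm{\cdot}_{p^\star}^r$. We need
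one fact about them.

\begin{proposition}\label{prop:uc}
Let $p\in[s,\infty)$ and $A_p:=2\max\{1,p-1\}^{\kappa}$. Then
$\frac1r\norm{\cdot}_{p^\star}^r$ is $(A_p^{-1/\kappa},r)$-uniformly convex with
respect to $\norm{\cdot}_{p^\star}$.
\end{proposition}

The corresponding constant in \cite[Proposition~2]{VYB} is
$K_p:=10\max\{1,p-1\}^{s/2}$. Since $\kappa\le s/2$, we have $K_p\ge5A_p$.

\section{Convergence of SMD with a Uniformly Convex Potential}\label{sec:main}

Let $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$. The case
$\norm{\cdot}=\norm{\cdot}_{q^\star}$ of the next result is \cite[Theorem~1]{VYB}.

\begin{theorem}\label{th:main}
Let $\Psi$ be $(1,r)$-uniformly convex with respect to a norm $\norm{\cdot}$, and
let Assumption~\ref{as:sfo} hold with the dual norm $\norm{\cdot}_*$ in place of
$\norm{\cdot}_q$. Set
\[
x_0=\argmin_{u\in\cS}\Psi(u),\qquad
R_0^{\,r}=r\sup_{u\in\cS}\{\Psi(u)-\Psi(x_0)\},\qquad
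\eta=\frac{R_0^{1/\kappa}}{\sigma\,T^{1/s}} .
\]
Then the iterates of \eqref{eq:smd} satisfy
\[
\E f(\bar x_T)-\min_{\cS}f\ \le\ R_0\,\sigma\,T^{-\frac{\kappa}{1+\kappa}} .
\]
\end{theorem}

The proof follows the height, above a minimizer of $f$, of the tangent plane of
$\Psi$ at $x_t$. In expectation, a step raises this height by at least
$\eta(f(x_t)-\min_\cS f)-(\eta\sigma)^s/s$. The plane stays below the graph of
$\Psi$, so the total rise is at most $R_0^r/r$.

Proposition~\ref{prop:uc} now gives explicit rates on the cube.

\begin{corollary}\label{cor:main}
Let $\cS=\B_\infty(R)$ and let Assumption~\ref{as:sfo} hold. Take $p\in[s,\infty)$
and $K\ge A_p$. Run \eqref{eq:smd} with
$\Psi=\frac1rK^{1/\kappa}\norm{\cdot}_{p^\star}^r$ as in Theorem~\ref{th:main},
replacing $\sigma$ by $\sigma d^{\max\{1/p-1/q,\,0\}}$ in the step size. Then
\begin{equation}\label{eq:cube}
\E f(\bar x_T)-\min_{\cS}f\ \le\ K^{1/s}R\,\sigma\,
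d^{\,1-1/\max\{p,q\}}\,T^{-\frac{\kappa}{1+\kappa}} .
\end{equation}
In particular, for every $q\in[1,\infty]$, the choice $p=s$, $K=2$ gives
\begin{equation}\label{eq:best}
\E f(\bar x_T)-\min_{\cS}f\ \le\ 2R\,\sigma\,
d^{\,1-1/\max\{1+\kappa,\,q\}}\,T^{-\frac{\kappa}{1+\kappa}} .
\end{equation}
\end{corollary}

\begin{remark}\label{rem:source}
Corollary~1 of \cite{VYB} takes $K=K_p$ and has three cases:
(i) $q\le s$ and $p=s$; (ii) $s<q<\infty$ and $p=q$;
(iii) $q>\log d$ and $p=1+\log d$, where $d\ge3$ is implicit.
Its bounds are \eqref{eq:best} with the factor $2$ replaced by $10$,
$10\max\{1,\sqrt{q-1}\}$ and $10\sqrt{\log d}$, respectively.
Appendix~\ref{app:cor} recovers each of them for the original potential.
\end{remark}

\subsection{One separable potential for all noise norms}

The potential behind \eqref{eq:best} is $\Psi(u)=\frac1r2^{1/\kappa}\sum_i|u_i|^r$.
It does not depend on $q$, and on the cube \eqref{eq:smd} splits into $d$ scalar
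problems. In the variable $z_t=\nabla\Psi(x_t)$ the update is, coordinatewise,
\[
z_{t+1}=\Pi(z_t-\eta g_{t+1}),\qquad x_{t+1}=\tfrac12\sgn(z_{t+1})\,|z_{t+1}|^{\kappa},
\]
where $\Pi$ is the projection onto $[-(2R)^{1/\kappa},(2R)^{1/\kappa}]$. The
factors $\sqrt{q-1}$ and $\sqrt{\log d}$ in Remark~\ref{rem:source} are the cost of
matching the potential to the noise norm, which on the cube is unnecessary.

\section{Information-theoretic Lower Bounds}\label{sec:lb}

As in \cite{VYB}, let $0<L\le\sigma$, and let $\cH$ be the class of convex functions
on $\cS$ that are $L$-Lipschitz for $\norm{\cdot}_{q^\star}$. An oracle $\phi$
specifies the law of the reply for each $f\in\cH$ and each query. Let $\Phi$ be the
class of oracles that satisfy Assumption~\ref{as:sfo}. A method $M$ makes $T$
adaptive, possibly randomized queries and outputs a point $\hat x\in\cS$. Define
\[
\epsilon_T^*:=\sup_{\phi\in\Phi}\ \inf_{M}\ \sup_{f\in\cH}\
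\E\Big[f(\hat x)-\min_\cS f\Big]
\]
and
\[
\Gamma:=\begin{cases}
(d/T)^{\frac{\kappa}{1+\kappa}} & \text{if } q\le1+\kappa\text{ and }T\ge d,\\[2pt]
d^{\,1-\frac1q}\,T^{-\frac{\kappa}{1+\kappa}} & \text{if } q>1+\kappa,\\[2pt]
(d/T)^{1-\frac1q} & \text{if } q\le1+\kappa\text{ and }T<d.
\end{cases}
\]

\begin{theorem}\label{th:lb}
If $\cS\supseteq\B_\infty(R)$, then $\epsilon_T^*\ge\frac13RL\,\Gamma$ for all
$d,T\ge1$.
\end{theorem}

The first two cases are the two bounds of \cite[Theorem~2]{VYB}, with both universal
constants equal to $1/3$. All three cases are sharp.

\begin{corollary}\label{cor:minimax}
If $\cS=\B_\infty(R)$ and $L=\sigma$, then
$\frac13R\sigma\,\Gamma\le\epsilon_T^*\le2R\sigma\,\Gamma$.
\end{corollary}

\begin{remark}\label{rem:small}
The formula of the first case cannot hold for all $T<d$. For $q=1$ and
$\cS=\B_\infty(R)$, the output $\hat x=0$ has error at most $RL$, whereas
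$(d/T)^{\kappa/(1+\kappa)}$ is unbounded in $d$.
\end{remark}

The proof needs no divergence estimate because of the type of noise it uses. A reply
either does not depend on a given sign, or may disclose it completely. The moment
condition allows the informative replies to be rare, provided that they are large.
It is then enough to count the signs that are never involved.

\section{Discussion}\label{sec:disc}

The optimality of SMD under a moment condition rests on a property of tangent
planes, a scalar inequality and a union bound. We close with three comments on scope.
\begin{enumerate}
\item The case $\kappa=1$ is included, so the finite-variance lower bounds for convex
Lipschitz functions in \cite{ABRW} can also be obtained without Fano's inequality.
\item The proof of Theorem~\ref{th:lb} is unchanged if the oracle returns the whole
sampled function. It therefore bounds sample complexity as well.
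\item The lower bound uses replies that can be much larger than $\sigma$. It does not
address oracles whose gradients are bounded by $\sigma$ almost surely.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:uc}]
Put $b=p^\star\in(1,r]$ and $c=\min\{1,b-1\}=1/\max\{1,p-1\}$, so that
$A_p^{-1/\kappa}=2^{1-r}c$. We claim that for all real $v,w$,
\begin{equation}\label{eq:scalar}
\Big(\frac{|v+w|^b+|v-w|^b}{2}\Big)^{r/b}\ \ge\ |v|^r+c|w|^r .
\end{equation}
Power means increase with $b$, and $c=1$ for all $b\ge2$, so we may assume $b\le2$.
The left side is a symmetric function of $|v|$ and $|w|$, and $c\le1$, so we may
assume $|w|\le|v|$. By scaling, take $v=1$ and $w\in[0,1]$. For $b\in(1,2]$ every
coefficient $\binom b{2j}$ is nonnegative. Hence the left side equals
\[
\Big(\sum_{j\ge0}\binom b{2j}w^{2j}\Big)^{r/b}
\ge\Big(1+\frac{bc}{2}w^2\Big)^{r/b}
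\ge1+\frac{rc}{2}w^2\ge1+cw^r,
\]
by Bernoulli's inequality and $r\ge2$. This proves \eqref{eq:scalar}.

Return to a general $b\in(1,r]$, and let $F=\norm{\cdot}_b^r$, a differentiable
convex function. For $z,h\in\R^d$,
\begin{align*}
\Big(\frac{F(z+h)+F(z-h)}2\Big)^{b/r}
&\ge\sum_{i=1}^d\frac{|z_i+h_i|^b+|z_i-h_i|^b}{2}\\
&\ge\sum_{i=1}^d\big(|z_i|^r+c|h_i|^r\big)^{b/r}
\ \ge\ \big(F(z)+cF(h)\big)^{b/r}.
\end{align*}
The three steps use the concavity of $t\mapsto t^{b/r}$, then \eqref{eq:scalar},
then the triangle inequality in $(\R^2,\norm{\cdot}_{r/b})$ for the vectors
$(|z_i|^b,c^{b/r}|h_i|^b)$. Take $z=(u+x)/2$ and $h=(u-x)/2$. Since
$F(z)\ge F(x)+\inner{\nabla F(x)}{h}$, we get
\[
F(u)\ \ge\ 2F(z)-F(x)+2cF(h)\ \ge\
F(x)+\inner{\nabla F(x)}{u-x}+2^{1-r}c\,\norm{u-x}_b^r .
\]
Dividing by $r$ finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{th:main}}

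\begin{proof}
Let $\ell_t(u)=\Psi(x_t)+\inner{\nabla\Psi(x_t)}{u-x_t}$ be the tangent plane of
$\Psi$ at $x_t$. We observe:
\begin{equation}\label{eq:obs}
\text{if $a$ is affine, $a\le\Psi$ on $\cS$, and $x_t$ minimizes $\Psi-a$ over $\cS$,
then $a\le\ell_t$ on $\cS$.}
\end{equation}
Indeed, with $H=\Psi-a$ we have $\ell_t(u)-a(u)=H(x_t)+\inner{\nabla H(x_t)}{u-x_t}$.
The first term is nonnegative by hypothesis, and the second by first-order optimality.

By Young's inequality and uniform convexity, for every $u$,
\[
a_t(u):=\ell_t(u)+\eta\inner{g_{t+1}}{x_t-u}-\tfrac1s\norm{\eta g_{t+1}}_*^s
\ \le\ \ell_t(u)+\tfrac1r\norm{u-x_t}^r\ \le\ \Psi(u).
\]
The affine function $a_t$ has slope $\nabla\Psi(x_t)-\eta g_{t+1}$, so by
\eqref{eq:smd} the point $x_{t+1}$ minimizes $\Psi-a_t$ over $\cS$. Thus
\eqref{eq:obs} gives $a_t\le\ell_{t+1}$ on $\cS$. Applied to the constant
$a=\Psi(x_0)$, it also gives $\Psi(x_0)\le\ell_0$ on $\cS$. Let $u$ minimize $f$
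over $\cS$. Summing $a_t(u)-\ell_t(u)\le\ell_{t+1}(u)-\ell_t(u)$ over $t$,
\[
\sum_{t=0}^{T-1}\Big(\eta\inner{g_{t+1}}{x_t-u}-\tfrac1s\norm{\eta g_{t+1}}_*^s\Big)
\ \le\ \ell_T(u)-\ell_0(u)\ \le\ \Psi(u)-\Psi(x_0)\ \le\ \frac{R_0^r}{r}.
\]
Since $x_t$ is bounded and $\cF_t$-measurable,
$\E\inner{g_{t+1}}{x_t-u}\ge\E f(x_t)-f(u)$. The step size satisfies
$T(\eta\sigma)^s=R_0^r$. Taking expectations and using Jensen's inequality,
\[
\E f(\bar x_T)-f(u)\ \le\ \frac1{\eta T}\Big(\frac{R_0^r}{r}+\frac{R_0^r}{s}\Big)
=\frac{R_0^r}{\eta T}=R_0\,\sigma\,T^{-1/r}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
By Proposition~\ref{prop:uc}, $\Psi$ is $(1,r)$-uniformly convex for
$\norm{\cdot}_{p^\star}$. On the cube, $x_0=0$ and $R_0=K^{1/s}Rd^{1-1/p}$. Since
$\norm{g}_p\le d^{\max\{1/p-1/q,\,0\}}\norm{g}_q$, Theorem~\ref{th:main} applies
with the stated replacement of $\sigma$ and gives \eqref{eq:cube}. For
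\eqref{eq:best}, note that $A_s=2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:source}]
We have $K_p^{1/s}\le10\max\{1,\sqrt{p-1}\}$. So \eqref{eq:cube} with $K=K_p$ gives
cases (i) and (ii), and case (iii) when $q\ge p$.

There remains the range $\log d<q<p=1+\log d$, with $p\ge2$. The step size in
\cite{VYB} is then computed from $\tau=\sigma d^{1/p-1/q}$, and
$\tau\ge\sigma e^{-1/p}\ge\sigma/\sqrt5$. As $K_p\ge5A_p$, the potential is
$(1,r)$-uniformly convex for the norm $5^{1/s}\norm{\cdot}_{p^\star}$. The dual norm
is $5^{-1/s}\norm{\cdot}_p\le\norm{\cdot}_q/\sqrt5$. Theorem~\ref{th:main} therefore
applies with $\tau$ in place of $\sigma$, and yields the required bound
$R_0\tau T^{-1/r}=K_p^{1/s}R\sigma d^{1-1/q}T^{-1/r}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lb}}

\subsection{Proof of Theorem~\ref{th:lb}}

\begin{proof}
Fix an integer $k$ with $d/(2T)\le k\le d$, and set
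\[
\rho=\frac{d}{2kT}\le1,\qquad \Lambda=L\rho^{-1/s}k^{-1/q}.
\]

\noindent\textbf{1. The functions and the oracle.}
Let $I$ be a uniformly random $k$-element subset of $\{1,\dots,d\}$ with probability
$\rho$, and the empty set otherwise. Each index lies in $I$ with probability
$\rho k/d=1/(2T)$. For $\alpha\in\{-1,1\}^d$ let
\[
F_{\alpha,I}(u)=\Lambda\sum_{i\in I}|u_i-R\alpha_i|,\qquad
f_\alpha(u)=\E F_{\alpha,I}(u)=\frac{\Lambda}{2T}\norm{u-R\alpha}_1 .
\]
The function $f_\alpha$ has minimum $0$, attained only at $R\alpha\in\cS$. In
particular, the $f_\alpha$ are distinct.

When $f_\alpha$ is queried at $u$, the oracle draws a fresh copy of $I$ and returns
$F_{\alpha,I}(u)$ together with the subgradient
$G=\Lambda\sum_{i\in I}\sgn(u_i-R\alpha_i)e_i$, where $\sgn0=0$. Then
\[
\E G\in\partial f_\alpha(u),\qquad
\E\norm{G}_q^s\le\rho\,(\Lambda k^{1/q})^s=L^s\le\sigma^s .
\]
Hence Assumption~\ref{as:sfo} holds. Also $\norm{\E G}_q\le L$ at every $u$, so
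$f_\alpha\in\cH$. For any other $f\in\cH$, the oracle returns the exact value and a
subgradient of the convex $L$-Lipschitz extension
$u\mapsto\inf_{v\in\cS}\{f(v)+L\norm{u-v}_{q^\star}\}$. This defines a single
oracle $\phi\in\Phi$, chosen before the method.

\medskip\noindent\textbf{2. Unseen signs must be guessed.}
Fix a method and draw $\alpha$ uniformly, independently of the method's random seed
and of the sets $I_1,\dots,I_T$ used by the oracle. Let $J=I_1\cup\dots\cup I_T$.
By the union bound, $\mathbb P(i\notin J)\ge1/2$ for each $i$.

Condition on the seed, the sets, and the signs $(\alpha_j)_{j\in J}$. These determine
the functions $F_{\alpha,I_t}$, hence successively all queries and replies, and
hence the output $\hat x$. For $i\notin J$ the sign $\alpha_i$ is still uniform, so
the conditional mean of $|\hat x_i-R\alpha_i|$ is
$\frac12|\hat x_i-R|+\frac12|\hat x_i+R|\ge R$. Therefore
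\[
\E f_\alpha(\hat x)\ \ge\ \frac{\Lambda}{2T}\cdot\frac{dR}{2}
=\frac{RL}{2}\,\rho^{1/r}k^{1-1/q}
\ \ge\ \frac{RL}{3}\Big(\frac dT\Big)^{1/r}k^{1/s-1/q},
\]
where we used $2^{1+1/r}\le2\sqrt2<3$. This is an average over $\alpha$, so the
method has at least this expected error on some $f_\alpha$.

\medskip\noindent\textbf{3. The choice of $k$.}
Taking $k=1$ gives the first case of $\Gamma$, and $k=d$ gives the second. In the
third case take $k=\lfloor d/T\rfloor\in[d/(2T),\,d/T]$. There $1/s-1/q\le0$, so
$(d/T)^{1/r}k^{1/s-1/q}\ge(d/T)^{1-1/q}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The lower bound is Theorem~\ref{th:lb}. In the first two cases of $\Gamma$, the
upper bound is \eqref{eq:best}. In the third case with $q>1$, Jensen's inequality
shows that Assumption~\ref{as:sfo} also holds with $q-1\le\kappa$ in place of
$\kappa$, and \eqref{eq:best} for that exponent gives $2R\sigma(d/T)^{1-1/q}$. If
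$q=1$, the output $\hat x=0$ has error at most $RL=R\sigma$.
\end{proof}

\end{document}
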